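# Minimax Limits of Leader-Follower Learning over Weakly-Connected Adaptive Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a weakly-connected network, diffusion adaptation drives each follower to a weighted average of the leaders' minimizers. This average generally differs from the minimizer of the cost aggregated with the same weights. We determine how much of the difference any other strategy could remove. The costs are smooth and strongly convex on $\mathbb R^M$ with condition number $\kappa$, and their minimizers have weighted variance at most $\sigma^2$. Each sub-network may evaluate its own cost and gradient $n$ times, while messages and computation are unrestricted.

Fix $\kappa$, the graph and the weights, and let $n\to\infty$ with $\log n=o(M)$. If only leaders carry weight and none carries more than half, the minimax squared error tends to $(\kappa-1)^2\sigma^2/(4\kappa)$, which the diffusion limit point attains. If the follower's own cost also carries weight, we find the exact value for balanced leaders and for a single leader, and attain it with one proximal correction. On any weak graph in which no sub-network carries more than $1-\gamma$ of the weight, averaging the minimizers is asymptotically within a factor $1+4/(\gamma\kappa)$ of optimal. Finally, for $\kappa\ge2$, $M\ge3$, fixed $\gamma>0$ and small $\varepsilon$, reaching squared error $\varepsilon\kappa\sigma^2$ takes $(\Theta(\sqrt\kappa/\varepsilon))^{M/2\pm1}$ exact evaluations, up to factors depending on the number of sub-networks.

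**Keywords:** Weakly-connected graphs, diffusion strategies, leader-follower relationship, Pareto solution, minimax error, oracle complexity.

## I. Introduction

Networked agents cooperate in order to minimize an aggregate of their individual costs. Over a strongly-connected graph, diffusion strategies achieve this goal with a mean-square error on the order of the step-size [2]. Ying and Sayed [1] studied what happens when some sub-networks send information but never receive any. They showed that each receiving agent settles near a convex combination of the minimizers of the sending sub-networks, whatever its own cost may be. Similar leader-follower effects were later found in social learning [3], [4].

An average of minimizers is generally not the minimizer of the averaged cost, so a follower suffers an error that persists as the step-size vanishes. The analysis in [1] measures errors from the limit point. It does not address whether the displacement of that point is due to the strategy or to the topology. There is reason to suspect the strategy. The leaders could forward gradients, curvature information, or their entire history, and for quadratic costs $M+1$ gradient evaluations would reveal everything that matters.

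We show that, for general smooth and strongly convex costs accessed through evaluations, the topology is responsible. A leader that hears from nobody does not know where its gradient will be needed. For balanced leaders and for a single leader, we compute the resulting minimax error, including its constant, in the regime where the number of evaluations is subexponential in the dimension (Theorem 1). The optimal follower needs only one vector from the leaders, namely the average that diffusion already delivers. For arbitrary weak graphs, we bound the gain that any strategy can achieve over averaging in the same regime (Theorem 2). We then show that, when the weight is not concentrated on one sub-network, the cost of doing substantially better grows like $\kappa^{M/4}$ (Theorem 3).

Two lines of earlier work are closest. The first describes where the minimizer of a sum can lie when only the individual minimizers are known [5]–[7]. In particular, Zamani, Glineur and Hendrickx [7] characterize this set exactly, also when some summands are known. The bound (8) below follows from their Theorem 4.1, and we do not claim it as new. These works assume that only the minimizers are available, whereas here the agents may probe their costs adaptively and report all they find.

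The second line concerns limited interaction. One-shot estimation with identically distributed data is studied in [8], [10]. Arjevani and Shamir [9, Thm. 3] prove an order-wise lower bound for one round of communication, using quadratic costs of bounded condition number and messages of at most $M^2/128$ bits. Exponential lower bounds for non-adaptive queries appear in [11], and order-wise bounds for graph-structured queries to a common objective appear in [12]. Our bounds allow unlimited messages and adaptive local queries. They also identify the exact constant in Theorem 1 and the role of $\kappa$ in the exponential cost. Two of our tools are borrowed: hiding directions from an algorithm by a rotation [12], [13], and combining co-coercivity inequalities with tuned multipliers [14].

*Notation:* Random iterates are boldface, $\|\cdot\|$ is the Euclidean or spectral norm, and $\langle\cdot,\cdot\rangle$ is the inner product. Matrix inequalities are in the positive semi-definite order. We write $\hat x=x/\|x\|$, except that $\widehat w$ denotes an estimate. Logarithms are natural unless a base is shown.

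## II. Strongly-Connected Networks

Let agent $\ell$ have a cost $Q_\ell:\mathbb R^M\to\mathbb R$, and let $A=[a_{\ell k}]$ be a left-stochastic combination matrix. The diffusion strategy with step-size $\mu$ is

$$\boldsymbol w_{k,i}=\sum_\ell a_{\ell k}\left[\boldsymbol w_{\ell,i-1}-\mu\,\widehat{\nabla Q}_\ell(\boldsymbol w_{\ell,i-1})\right],\tag{1}$$

where $\widehat{\nabla Q}_\ell$ is a noisy gradient. Whenever we refer to (1), we assume twice-differentiable, strongly convex costs with bounded Hessians, gradient noise satisfying [2, Assumption 8.1], and small $\mu$.

If $A$ is primitive with Perron vector $p$, then every agent approaches the minimizer of $\sum_\ell p_\ell Q_\ell$ with mean-square error $O(\mu)$ [2, Thm. 9.1]. This minimizer is the Pareto solution of the network.

## III. Weakly-Connected Networks

### A. Network Model

A weak graph splits into sub-networks, within each of which any agent can reach any other. The links between sub-networks form no cycle. A sub-network is *sending* if no link enters it, and *receiving* otherwise. Fix a receiving agent $k$ and delete the sub-networks that have no path to it. Let $K$ sub-networks remain, $S$ of them sending, and give the label $0$ to the one that contains $k$.

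Listing the sending agents first, we write as in [1]

$$A=\begin{bmatrix}T_{SS}&T_{SR}\\0&T_{RR}\end{bmatrix},\qquad W=T_{SR}(I-T_{RR})^{-1}.$$

Each sending sub-network $s$ has a primitive block in $T_{SS}$, with Perron vector $p_s$. Its cost $J_s$ is the $p_s$-weighted average of the costs of its agents. For a receiving sub-network, $J_s$ is any fixed weighted average of the costs of its agents. We denote the minimizer of $J_s$ by $w_s$.

Let $c_k(s)$ be the sum, over the agents of sending sub-network $s$, of the entries in the column of $W$ that belongs to $k$. These influence coefficients are nonnegative and add up to one. Theorem 1 of [1] states that

$$\limsup_{i\to\infty}\mathbb E\|\boldsymbol w_{k,i}-w_k^\bullet\|^2=O(\mu),\qquad w_k^\bullet=\sum_s c_k(s)w_s.\tag{2}$$

### B. Aggregate Cost Function

Given weights $q_s\ge0$ that add up to one, define

$$w^\circ=\arg\min_w\sum_s q_sJ_s(w),\qquad \bar w=\sum_s q_sw_s,\qquad \gamma=1-\max_s q_s.$$

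Agent $k$ would like to estimate $w^\circ$.

The choice $q_s=c_k(s)$ gives the solution that the network would reach if weak feedback were restored. Indeed, let each sending agent scale its combination weights by $1-\zeta$ and assign weight $\zeta$ to agent $k$. The network becomes strongly-connected, and the two parts of its Perron vector satisfy

$$p_R=\zeta(\mathbf 1^{\mathsf T}p_S)(I-T_{RR})^{-1}e_k,\qquad p_S=(1-\zeta)T_{SS}p_S+\zeta(\mathbf 1^{\mathsf T}p_S)We_k,$$

where $e_k$ is the basis vector of agent $k$. Summing the second equation over sub-network $s$ shows that this sub-network holds mass $(\mathbf 1^{\mathsf T}p_S)c_k(s)$. As $\zeta\to0$, we have $p_R\to0$, and block $s$ of $p_S$ tends to $c_k(s)p_s$. The aggregate cost therefore tends to $\sum_sc_k(s)J_s$.

### C. Admissible Strategies

Fix $\kappa>1$ and $\sigma>0$, and write $L=\kappa-1$. An *instance* is a collection of twice continuously differentiable costs with

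$$I\le\nabla^2J_s(w)\le\kappa I\quad\text{for all }s,w,\qquad\quad \sum_sq_s\|w_s-\bar w\|^2\le\sigma^2.\tag{3}$$

A *strategy with budget $n$* treats each sub-network as one unit.

- Each unit is told its own minimizer $w_s$.
- It may obtain the exact value and gradient of its own cost at $n$ adaptively chosen points.
- It may send arbitrary messages along its outgoing links.
- All units know the graph and $(q,\kappa,\sigma,M)$, share a random seed, and compute without restriction.

Unit $0$ outputs an estimate $\widehat w$. The minimax error is

$$\mathcal E(n)=\inf_{\text{strategies}}\ \sup_{\text{instances}}\ \mathbb E\|\widehat w-w^\circ\|^2.\tag{4}$$

Lower bounds in this model also apply to individual agents, since all agents of a sub-network can be given the same cost. They apply to gradients with independent additive noise as well, since such noise can be simulated.

## IV. Correcting the Limit Point

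Let $f_s(w)=J_s(w)-\frac12\|w-w_s\|^2$. This function is convex, its gradient is $L$-Lipschitz, and $\nabla f_s(w_s)=0$. It therefore satisfies the co-coercivity inequality [15, Thm. 2.1.5]

$$\|\nabla f_s(x)-\nabla f_s(y)\|^2\le L\langle\nabla f_s(x)-\nabla f_s(y),x-y\rangle.\tag{5}$$

The optimality condition for $w^\circ$ reads

$$w^\circ-\bar w=-\sum_sq_s\nabla f_s(w^\circ).\tag{6}$$

**Lemma 1 (Error of averaging).** *Let $\mathcal S$ be a set of sub-networks of total weight $\alpha>0$. Put $w^\bullet=\sum_{\mathcal S}q_sw_s/\alpha$ and $\sigma_{\mathcal S}^2=\sum_{\mathcal S}q_s\|w_s-w^\bullet\|^2$. For every $x$, the vector $r=\sum_{\mathcal S}q_s\nabla f_s(x)$ satisfies*

$$\frac{\|r\|^2}{\alpha L}-\langle r,x-w^\bullet\rangle\le\frac L4\sigma_{\mathcal S}^2.\tag{7}$$

*Consequently, on every instance,*

$$\|\bar w-w^\circ\|^2\le\Phi_0\triangleq\frac{(\kappa-1)^2}{4\kappa}\sigma^2.\tag{8}$$

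*Proof:* Write $\nabla f_s(x)=r/\alpha+g_s$, so that $\sum_{\mathcal S}q_sg_s=0$. Apply (5) with $y=w_s$ and sum with weights $q_s$. The left side of (7) is then at most

$$\sum_{\mathcal S}q_s\left(-\langle g_s,w_s-w^\bullet\rangle-\frac{\|g_s\|^2}L\right)\le\frac L4\sigma_{\mathcal S}^2.$$

For (8), let $\mathcal S$ contain all sub-networks and take $x=w^\circ$. Then $r=\bar w-w^\circ$ by (6). ∎

For the rest of this section, let $\mathcal S$ be the set of sending sub-networks. Assume that it has weight $\alpha>0$ and that sub-network $0$ has the remaining weight $\beta=1-\alpha$. The point $w^\bullet$ is then the diffusion limit point (2) whenever $c_k(s)=q_s/\alpha$. Define

$$a=\frac{\alpha L}{1+\alpha L},\qquad b=\frac{\beta L}{1+\beta L},\qquad c=\frac{a(1-a)}{2-a-ab}\le\frac a2.$$

Starting from $w^\bullet$ and its own cost, the follower forms $\bar w=\alpha w^\bullet+\beta w_0$ and computes

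$$\begin{aligned}x_c&=\bar w+c(w^\bullet-\bar w),\\ x'&=\arg\min_w\left\{(1-c)\beta f_0(w)+\tfrac12\|w-x_c\|^2\right\},\\ \widehat w&=\bar w+\frac a2(w^\bullet-\bar w)+\frac{1-a/2}{1-c}(x'-x_c).\end{aligned}\tag{9}$$

When $\beta=0$, this rule returns $w^\bullet$.

**Lemma 2 (Proximal correction).** *Let $d=w^\bullet-w_0$. The estimate (9) satisfies*

$$\|\widehat w-w^\circ\|^2\le\frac{\alpha L^2}{4(1+\alpha L)}\left[\sigma_{\mathcal S}^2+\frac{\beta\kappa}{1+\beta L}\,\alpha\beta\|d\|^2\right].\tag{10}$$

*Proof:* Translate so that $\bar w=0$. Then $w^\bullet=\beta d$ and $w_0=-\alpha d$. Put $r=\sum_{\mathcal S}q_s\nabla f_s(w^\circ)$ and $p=\beta\nabla f_0(w^\circ)$. By (6) we have $w^\circ=-r-p$, and (7) becomes

$$\frac{\|r\|^2}a+\langle r,p+w^\bullet\rangle\le\frac L4\sigma_{\mathcal S}^2.\tag{11}$$

If $\beta=0$, then $p=w^\bullet=0$ and (10) follows. Assume from now on that $\beta>0$.

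Let $p'=\beta\nabla f_0(x')$, $y=w^\bullet+p'$ and $\tilde p=p-p'$. The definitions in (9) give $x'=cy-p'$ and $\widehat w=\frac a2y-p'$. Applying (5) to the pairs $(w^\circ,x')$ and $(x',w_0)$ yields

$$\frac{\|\tilde p\|^2}b+\langle\tilde p,r+cy\rangle\le0,\qquad\frac{\|p'\|^2}b\le\langle p',cy+\alpha d\rangle.\tag{12}$$

The second inequality implies $\|p'\|\le b(c\|y\|+\alpha\|d\|)$, and hence

$$(1-bc)\|y\|\le(\beta+b\alpha)\|d\|.\tag{13}$$

Now add $a$ times (11) to $2-a$ times the first inequality in (12). Since $p+w^\bullet=\tilde p+y$, the result is

$$\|r+\tilde p\|^2+a\langle r+\tilde p,y\rangle+\frac{2-a-b}b\|\tilde p\|^2-\big(a-(2-a)c\big)\langle\tilde p,y\rangle\le\frac{aL}4\sigma_{\mathcal S}^2.$$

We complete both squares and use $\widehat w-w^\circ=r+\tilde p+\frac a2y$ to obtain

$$\|\widehat w-w^\circ\|^2\le\frac{aL}4\sigma_{\mathcal S}^2+\left[a^2+\frac{b\,(a-(2-a)c)^2}{2-a-b}\right]\frac{\|y\|^2}4.\tag{14}$$

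With $D=2-a-ab$, direct expansion gives

$$a-(2-a)c=\frac{a^2(2-a-b)}D,\qquad1-bc=\frac{(2-a)(1-ab)}D,$$

$$D^2+a^2b(2-a-b)=(2-a)^2(1-ab).$$

The bracket in (14) thus equals $a^2(1-bc)^2/(1-ab)$. By (13), the last term of (14) is at most $a^2(\beta+b\alpha)^2\|d\|^2/(4(1-ab))$. Substituting

$$\beta+b\alpha=\frac{\beta\kappa}{1+\beta L},\qquad1-ab=\frac\kappa{(1+\alpha L)(1+\beta L)}$$

gives (10). ∎

## V. Minimax Performance

The next result shows that rule (9) cannot be improved in two basic configurations. For $n\ge1$, define

$$\delta(n)=27\kappa\sqrt{\frac{\log(8nM)}M}.$$

**Theorem 1 (Exact minimax error).** *Assume that the sending sub-networks have total weight $\alpha>0$ and that sub-network $0$ has weight $\beta=1-\alpha$. Consider the following two cases.*

*(a) Balanced leaders. No sending sub-network has weight above $\alpha/2$. Set*

$$\Phi=\frac{\alpha(\kappa-1)^2}{4(1+\alpha(\kappa-1))}\,\sigma^2.\tag{15}$$

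*(b) Single leader. Exactly one sending sub-network has positive weight, and $\beta>0$. Set*

$$\Phi=\frac{\alpha\beta\kappa(\kappa-1)^2}{4(\kappa+\alpha\beta(\kappa-1)^2)}\,\sigma^2.\tag{16}$$

*In either case, for every $n\ge1$,*

$$\big(1-\delta(Sn)\big)\Phi\le\mathcal E(n)\le\left(\sqrt\Phi+\frac{\sigma e^{-n/\kappa}}{\sqrt{\alpha\beta}}\right)^2,\tag{17}$$

*where the exponential term is omitted if $\beta=0$. In particular, with the other parameters fixed, $\mathcal E(n)\to\Phi$ when $n\to\infty$ and $\log n=o(M)$.*

*Proof:* Condition (3) says that $\sigma_{\mathcal S}^2+\alpha\beta\|d\|^2\le\sigma^2$. In case (a), the right side of (10) is at most (15) because $\beta\kappa\le1+\beta L$. In case (b), it is at most (16) because $\sigma_{\mathcal S}=0$ and $(1+\alpha L)(1+\beta L)=\kappa+\alpha\beta L^2$.

When $\beta>0$, the follower must still compute $x'$. The objective in (9) has Hessian between $I$ and $\kappa I$, and its gradient at $w_0$ has norm $(\alpha+c\beta)\|d\|\le\sigma/\sqrt{\alpha\beta}$. Starting from $w_0$, $n$ gradient steps of size $1/\kappa$ therefore locate $x'$ within $\sigma e^{-n/\kappa}/\sqrt{\alpha\beta}$. The coefficient of $x'$ in (9) is at most one, which proves the upper bound. The lower bound is proved in Appendix A. ∎

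The hard costs in Appendix A are infinitely differentiable. The lower bound remains valid if each evaluation returns derivatives of all orders.

Case (b) also controls every other weak topology.

**Theorem 2 (Arbitrary weak graphs).** *Let the weights $q$ be arbitrary. Take any set of sub-networks that receives no link from outside itself and has weight $\alpha\in(0,1)$, and put $\beta=1-\alpha$. Then, for every $n\ge1$,*

$$\big(1-\delta(Kn)\big)\frac{\alpha\beta\kappa^2}{\kappa+\alpha\beta(\kappa-1)^2}\,\Phi_0\le\mathcal E(n)\le\Phi_0.\tag{18}$$

*If $\gamma>0$, the set can be chosen with $\alpha,\beta\ge\gamma/2$. The fraction in (18) is then at least $\gamma\kappa/(\gamma\kappa+4)$.*

*Proof:* The upper bound is (8), since the minimizers can be relayed to agent $k$.

For the lower bound, assign one common cost to all sub-networks in the set and another common cost to all remaining sub-networks. Sub-network $0$ is among the latter, since every sub-network has a path to it. On these instances, any strategy can be simulated by one sending unit and one receiving unit, each with budget $Kn$. Theorem 1(b) now gives (18).

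Finally, order the sub-networks so that all links point forward. The partial sums of their weights rise from $0$ to $1$ in steps of at most $1-\gamma$. One of these sums must lie in $[\gamma/2,1-\gamma/2]$. For the corresponding initial set we have $\alpha\beta\ge\gamma/4$, and the fraction in (18) is at least $\alpha\beta\kappa/(1+\alpha\beta\kappa)$. ∎

**Corollary 1 (Optimality of diffusion).** *Take $q_s=c_k(s)$. On every instance, under the conditions of Section II, the diffusion iterates satisfy*

$$\limsup_{\mu\to0}\ \limsup_{i\to\infty}\ \mathbb E\|\boldsymbol w_{k,i}-w^\circ\|^2\le\Phi_0.$$

*If $\max_sc_k(s)\le1/2$, then every strategy with budget $n\ge1$ has worst-case error at least $(1-\delta(Sn))\Phi_0$. For other influence coefficients with $\gamma>0$, the worst-case error is at least $(1-\delta(Kn))\Phi_0\,\gamma\kappa/(\gamma\kappa+4)$.*

*Proof:* Here $w_k^\bullet=\bar w$, so the first claim follows from (2) and (8). The other claims follow from Theorem 1(a) with $\alpha=1$ and from Theorem 2. ∎

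## VI. Learning Time

With enough evaluations, the leaders can describe their costs in detail and the error eventually falls. Since $\Phi_0$ is of order $\kappa\sigma^2$ for $\kappa\ge2$, we define

$$n(\varepsilon)=\min\{n:\mathcal E(n)\le\varepsilon\kappa\sigma^2\}.$$

Over a strongly-connected graph, the agents could pool their gradients and run gradient descent from $\bar w$. They would reach this accuracy in $O(\kappa\log(1/\varepsilon))$ evaluations, in any dimension.

**Theorem 3 (Cost of removing the error).** *There is an absolute constant $c_0>0$ such that, for every weak graph and weights with $\gamma>0$, every $\kappa\ge2$ and $M\ge3$, and every $0<\varepsilon\le c_0\gamma^4$,*

$$\frac1K\left(\frac{c_0\gamma^4\sqrt\kappa}\varepsilon\right)^{M/2-1}\le n(\varepsilon)\le\left(\frac{1125\sqrt\kappa}\varepsilon\right)^{M/2+1}\log_2(2K).\tag{19}$$

*Proof:* The lower bound is proved in Appendix B and the upper bound in Appendix C. ∎

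We have not optimized the constants. Unlike Theorem 1, this result does not require $M$ to be large relative to $\kappa$. Reducing the error to the level $c_0\gamma^4\kappa\sigma^2$ already costs at least $\kappa^{M/4-1/2}/K$ evaluations.

The factor $\sqrt\kappa$ in (19) can be interpreted as follows. A leader must allow for displacements of size $\sqrt\kappa\,\sigma$ and for gradients of size $\kappa\sigma$. Their product exceeds the required accuracy in cost value, $\varepsilon\kappa\sigma^2$, by the factor $\sqrt\kappa/\varepsilon$. Appendix B shows that a cost with a nearly conical valley makes this whole range relevant.

## VII. Illustrative Examples

The first example uses the eight-agent combination matrix of [1], for which agent $7$ has influence coefficients $(0.645,0.355)$. Take these as the weights $q$, and let the dimension be large enough for $\delta(Kn)$ to be negligible. The fraction in (18) equals $0.802$ for $\kappa=10$ and $0.977$ for $\kappa=100$. No change of strategy can lower the worst-case error below the diffusion guarantee $\Phi_0$ by more than about $1$ dB and $0.1$ dB, respectively.

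The second example has one leader and one follower with equal weights. Expression (16) gives

$$\Phi=\left(\frac\kappa{\kappa+1}\right)^2\Phi_0.$$

A follower that makes optimal use of its own cost thus improves on the midpoint of the two minimizers only by the factor $\kappa/(\kappa+1)$ in worst-case root-mean-square error.

## VIII. Concluding Remarks

For balanced leaders and subexponential budgets, the limit point identified in [1] is asymptotically a minimax estimate of the solution that feedback would have produced. When the follower's own cost matters, one proximal correction is optimal in the two cases of Theorem 1. Going substantially further requires a number of evaluations that is exponential in the dimension.

These are worst-case statements over the class (3), with costs accessed through evaluations. They do not apply when the costs are known to be quadratic or can be transmitted in closed form. For weight patterns outside Theorem 1, the exact constant is determined only up to the factor in (18). The upper bound in Theorem 3 uses exact evaluations, and we have not determined its counterpart under gradient noise.

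## Appendix A: Lower Bound in Theorem 1

Put $t=\sqrt\Phi$, $m=(\kappa+1)/2$, $\lambda=L/2$, and

$$\eta=\sqrt{2\log(8SnM)/M}.$$

We may assume that $9\kappa\eta<1$, since otherwise the lower bound is negative. In particular, $M\ge3$. In this appendix, $\mathcal S$ denotes the sending sub-networks of positive weight.

### A. Two Candidate Solutions

We choose minimizers $w_s$, a quadratic cost $J_0$, two points $x_\pm$ at distance $2t$, and vectors $v_\pm$. For either sign, with $u_s=x_\pm-w_s$, they will satisfy

$$\sum_{\mathcal S}q_s(mu_s+v_\pm)+\beta\nabla J_0(x_\pm)=0,\tag{20}$$

$$\|v_\pm\|=\lambda\|u_s\|,\qquad\alpha L\|u_s\|\le\sqrt5\,\kappa t\qquad(s\in\mathcal S).\tag{21}$$

*Case (a).* No $q_s$ exceeds the sum of the other weights in $\mathcal S$, so these weights are the side lengths of a closed, possibly degenerate, planar polygon. Hence there are unit vectors $e_s$ in a plane with $\sum_{\mathcal S}q_se_s=0$. Let $e'$ be a unit vector orthogonal to that plane, and set

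$$w_s=\frac\sigma{\sqrt\alpha}e_s,\qquad J_0(w)=\tfrac12\|w\|^2,\qquad x_\pm=\pm te',\qquad v_\pm=\mp\left(m+\frac\beta\alpha\right)te'.$$

The weighted variance of the minimizers is $\sigma^2$, and (20) holds. By (15),

$$\|v_\pm\|^2-\lambda^2\|u_s\|^2=\frac{1+\alpha L}{\alpha^2}t^2-\frac{L^2\sigma^2}{4\alpha}=0.$$

Moreover, $\alpha L\|u_s\|=2(\alpha m+\beta)t\le2\kappa t$. This proves (21).

*Case (b).* Label the leader $1$ and take orthonormal vectors $e,e'$. Set

$$d=\frac\sigma{\sqrt{\alpha\beta}},\qquad\xi=\frac{\alpha d(2+\beta L)}{2(1+\beta L)},\qquad w_1=0,\qquad w_0=-de,$$

$$J_0(w)=\tfrac12\|w-w_0\|^2+\tfrac L2\langle e,w-w_0\rangle^2,\qquad x_\pm=w_0+\xi e\pm te'.$$

The weighted variance is again $\sigma^2$. Let

$$g=-\frac\beta\alpha\nabla J_0(x_\pm)=-\frac\beta\alpha(\kappa\xi e\pm te'),\qquad v_\pm=g-mu_1,$$

so that (20) holds. The components of $g-u_1$ and $g-\kappa u_1$ along $e$ are $-\beta Ld/2$ and $\kappa\beta Ld/(2(1+\beta L))$. Therefore, by (16),

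$$\|v_\pm\|^2-\lambda^2\|u_1\|^2=\langle g-u_1,g-\kappa u_1\rangle=\frac{1+\alpha L}{\alpha^2}t^2-\frac{\kappa\beta^2L^2d^2}{4(1+\beta L)}=0.$$

We also have $\|u_1\|^2=t^2+(d-\xi)^2$ and $0\le d-\xi\le\beta\kappa d/(1+\beta L)$. The last display then gives

$$\alpha^2L^2(d-\xi)^2\le\frac{4\kappa(1+\alpha L)}{1+\beta L}t^2\le4\kappa^2t^2,$$

which completes (21).

### B. Costs That Are Isotropic Outside Small Caps

Fix $s\in\mathcal S$ and a sign. The vectors $u_s+v_\pm/\lambda$ and $u_s-v_\pm/\lambda$ are orthogonal by (21). Let $\theta_1,\theta_2$ be orthonormal vectors along them, completing the pair arbitrarily if one of them vanishes. Then

$$\lambda(\theta_1\theta_1^{\mathsf T}-\theta_2\theta_2^{\mathsf T})u_s=v_\pm.\tag{22}$$

For a small $\zeta>0$, choose a smooth function $\omega$ that vanishes on $(-\infty,0]$, satisfies $0\le\omega''\le1$, and has $\omega''=1$ on $[\zeta,\infty)$. For a unit vector $\theta$, define

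$$h_\theta(u)=\omega\big(\langle\theta,u\rangle-\eta\|u\|-\zeta\big)+\omega\big(-\langle\theta,u\rangle-\eta\|u\|-\zeta\big).$$

This function is smooth. It vanishes near every point with $|\langle\theta,u\rangle|\le\eta\|u\|$, including the origin. At most one of its two terms is active near any point. The Hessian of the active term is

$$\omega''\,(\pm\theta-\eta\hat u)(\pm\theta-\eta\hat u)^{\mathsf T}-\frac{\eta\,\omega'}{\|u\|}(I-\hat u\hat u^{\mathsf T}).$$

Since $\max(y,0)-\zeta\le\omega'(y)\le\max(y,0)$, we obtain

$$-\eta I\le\nabla^2h_\theta(u)\le(1+\eta)^2I,\qquad\|\nabla h_\theta(u)-\langle\theta,u\rangle\theta\|\le2\eta\|u\|+2\zeta.\tag{23}$$

Give leader $s$ the cost

$$J_s^\pm(w_s+u)=\frac m2\|u\|^2+\frac\lambda{1+4\eta}\big(h_{\theta_1}(u)-h_{\theta_2}(u)\big).$$

Because $(1+\eta)^2+\eta\le1+4\eta$, its Hessian lies between $I$ and $\kappa I$. Its minimizer is $w_s$. Sub-network $0$ keeps the cost $J_0$, and all other sub-networks receive the cost $\frac12\|w\|^2$.

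By (21)–(23),

$$\|\nabla J_s^\pm(x_\pm)-mu_s-v_\pm\|\le L(4\eta\|u_s\|+2\zeta).$$

By (20) and (21), the aggregate gradient at $x_\pm$ has norm at most $4\sqrt5\,\kappa\eta t+2L\zeta$. This is at most $9\kappa\eta t$ for small $\zeta$. The aggregate cost is $1$-strongly convex, so the solutions of the two instances satisfy

$$\|w_+^\circ-w_-^\circ\|\ge2t(1-9\kappa\eta).\tag{24}$$

### C. Indistinguishability

Move both instances by the same random map $w\mapsto z+Uw$. Here $U$ is a uniformly distributed orthogonal matrix and $z\sim\mathcal N(0,\rho^2I)$ is independent of $U$.

Leader $s$ receives no messages. Consider the run in which its evaluations are answered by $\frac m2\|w-w_s'\|^2$, where $w_s'=z+Uw_s$ is its new minimizer. Its query points in this run depend only on $w_s'$ and the random seed. Conditional on $U$, the law of $w_s'$ is within total variation distance $O(1/\rho)$ of $\mathcal N(0,\rho^2I)$. Up to an error $O(1/\rho)$ in probability, we may therefore treat these query points and $w_s'$ as independent of $U$.

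For a fixed vector $u$ and a unit vector $\theta$, the spherical cap bound [16, Lemma 2.2] gives

$$\Pr\{|\langle U\theta,u\rangle|>\eta\|u\|\}\le2e^{-M\eta^2/2}.$$

Each leader has four directions $\theta$, two for each sign. Hence, outside an event of probability

$$8Sn\,e^{-M\eta^2/2}+O(1/\rho)=\frac1M+O(1/\rho),$$

both costs of every leader coincide with the isotropic quadratic near all of its query points.

By induction on the queries, the leaders then behave identically under the two signs. The other costs do not depend on the sign, so the output $\widehat w$ is also the same. By (24), the average of its two squared errors is at least $t^2(1-9\kappa\eta)^2$. Letting $\rho\to\infty$, we conclude that

$$\mathcal E(n)\ge\Phi(1-9\kappa\eta)^2(1-1/M)\ge\Phi(1-19\kappa\eta)\ge\Phi(1-\delta(Sn)).\qquad∎$$

## Appendix B: Lower Bound in Theorem 3

By the reduction in the proof of Theorem 2, it suffices to consider one leader and one follower with weights $\alpha,\beta\ge\gamma/2$ and budget $Kn$. We build the instances at a convenient scale and rescale them at the end.

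Let $\Lambda$ be a smooth convex function with

$$\Lambda(y)=1\ \ (y\le\tfrac12),\qquad\Lambda(y)=y\ \ (y\ge\tfrac32),\qquad0\le\Lambda''\le2.$$

One example is $\Lambda(y)=\mathbb E\max(y,Y)$, where $Y$ has a smooth symmetric density that is supported on $[\frac12,\frac32]$ and bounded by $2$. Note that $0\le\Lambda'\le1$ and $\Lambda(y)\ge y$.

Write $w=(x,t)\in\mathbb R^{M-1}\times\mathbb R$. Fix $0<h\le1/12$, and set $\rho=4\sqrt\kappa$ and $\lambda=1/608$.

### A. The Leader's Two Costs

For a unit vector $e\in\mathbb R^{M-1}$, define

$$u_0=(\rho e,\rho-3),\qquad u=u_0+\frac{\rho\sqrt h}3(e,1),\qquad u_1=u_0-\alpha\lambda(u-u_0),$$

$$\varphi(w)=\Lambda(\|x\|)-t-1,\qquad D(w)=\|x\|-\langle e,x\rangle+\frac{\|w-u\|^2}{2\rho^2},\qquad\psi=h\Lambda(D/h)-D.$$

The function $\varphi$ satisfies $\|\nabla\varphi\|\le\sqrt2$ and $0\le\nabla^2\varphi\le2I$. The function $\psi$ is nonnegative and vanishes outside $\Omega=\{D\le3h/2\}$. On $\Omega$ we have

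$$\|w-u\|^2\le3h\rho^2,\qquad\|x\|\ge\frac\rho2\ge2,\qquad\|\hat x-e\|^2=\frac{2(\|x\|-\langle e,x\rangle)}{\|x\|}\le\frac{6h}\rho.\tag{25}$$

In particular, $\psi$ is smooth everywhere. Also, on $\Omega$,

$$\nabla^2D=\nabla^2\varphi+\rho^{-2}I,\qquad\|\nabla D\|^2\le\frac{12h}\rho+\frac{6h}{\rho^2}\le4h.$$

With $\Lambda'$ and $\Lambda''$ evaluated at $D/h$, it follows that on $\Omega$

$$\nabla^2(\varphi+\psi)=\Lambda'\nabla^2\varphi-\frac{1-\Lambda'}{\rho^2}I+\frac{\Lambda''}h\nabla D\,\nabla D^{\mathsf T}.$$

Hence, everywhere,

$$-\rho^{-2}I\le\nabla^2(\varphi+\psi)\le10I,\qquad\|\nabla(\varphi+\psi)\|\le\sqrt2+2\sqrt h\le2.$$

Define

$$f(w)=\tfrac12\|w\|^2+\rho^2\Lambda(\varphi(w)),\qquad f_e(w)=\tfrac12\|w\|^2+\rho^2\Lambda(\varphi(w)+\psi(w)).$$

By the preceding bounds, both Hessians lie between $0$ and $19\rho^2I=304\kappa I$. Since $\kappa/2\le\kappa-1$, the costs

$$J=\tfrac12\|w\|^2+\lambda f,\qquad J_e=\tfrac12\|w\|^2+\lambda f_e$$

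have Hessians between $I$ and $\kappa I$. Both are minimized at the origin, and they agree outside $\Omega$. The cost $J$ does not depend on $e$.

We have $\varphi(u_0)=\varphi(u_1)=2$ and $D(u_1)=(1+\alpha\lambda)^2h/9<h/2$. Thus $\psi=h-D$ near $u_1$, and

$$\nabla f(u_0)=u_0+\rho^2(e,-1),\qquad\nabla f_e(u_1)=u+\rho^2(e,-1).\tag{26}$$

### B. The Follower's Cost

Let $v=u_0+\alpha\lambda\nabla f(u_0)$. For $w\in\{u_0,u_1\}$ we have $\|w\|\le\sqrt2\rho$ and $\langle(e,-1),w\rangle=3$. It follows that

$$\sqrt2\,\alpha\lambda\rho^2\le\|v\|\le2\rho^2,\qquad\langle v,w\rangle\le5\rho^2,\qquad\langle\hat v,w\rangle\le\frac4{\alpha\lambda}.\tag{27}$$

The first lower bound is obtained by projecting $v$ onto $(e,-1)$.

Put $B=128/\beta$ and $\tau=4/(\alpha\lambda)+3B/2$, so that $\tau\le5248/\gamma$. Give the follower the cost

$$J_0(w)=\tfrac12\|w\|^2+\frac{B\|v\|}\beta\,\Lambda\!\left(\frac{\tau-\langle\hat v,w\rangle}B\right).$$

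The second term is convex, with Hessian at most $2\|v\|/(\beta B)\le\kappa/2$. The minimizer of $J_0$ is a nonnegative multiple of $\hat v$. Its norm is at most $\tau$, because the second term is constant where $\langle\hat v,w\rangle\ge\tau$.

By (27), $\nabla J_0(w)=w-v/\beta$ at both $u_0$ and $u_1$. Combining this with (26), we find that $u_0$ minimizes $\alpha J+\beta J_0$ and that $u_1$ minimizes $\alpha J_e+\beta J_0$. The two solutions satisfy

$$\|u_1-u_0\|^2=\tfrac{32}9\alpha^2\lambda^2\kappa h.\tag{28}$$

### C. Indistinguishability

Choose $e$ uniformly from the unit sphere of $\mathbb R^{M-1}$. The leader's queries in the run with cost $J$ are independent of $e$. By (25), a given query lies in $\Omega$ only if $e$ belongs to a cap of chordal radius $\sqrt{6h/\rho}$.

A cap of angular radius $\vartheta\le\pi/2$ on this sphere has probability at most $\frac12(\sin\vartheta)^{M-2}$. Indeed, the substitution $\sin\phi=y\sin\vartheta$ gives

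$$\int_0^\vartheta\sin^{M-3}\phi\,d\phi\le(\sin\vartheta)^{M-2}\int_0^1\frac{y^{M-3}\,dy}{\sqrt{1-y^2}}=\frac{(\sin\vartheta)^{M-2}}2\int_0^\pi\sin^{M-3}\phi\,d\phi.$$

Consequently, if

$$Kn\le\left(\frac\rho{6h}\right)^{M/2-1},\tag{29}$$

then with probability at least $1/2$ no query lies in $\Omega$. On that event, the instances $(J,J_0)$ and $(J_e,J_0)$ produce the same output. The average of its two squared errors is at least a quarter of (28).

Finally, replace each cost $F(w)$ by $(\sigma/\tau)^2F(\tau w/\sigma)$. The Hessian bounds are preserved and both instances now satisfy (3). Under (29), we obtain

$$\mathcal E(n)\ge\frac49\alpha^2\lambda^2\kappa h\,\frac{\sigma^2}{\tau^2}\ge c_1\gamma^4h\kappa\sigma^2,\qquad c_1=\frac{\lambda^2}{9\cdot5248^2}.$$

Set $c_0=c_1/24$ and $h=2\varepsilon/(c_1\gamma^4)\le1/12$. Then $\mathcal E(n)>\varepsilon\kappa\sigma^2$ whenever (29) holds, and $\rho/(6h)\ge c_0\gamma^4\sqrt\kappa/\varepsilon$. This proves the lower bound in (19). ∎

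## Appendix C: Upper Bound in Theorem 3

Put $B=3\sqrt\kappa\,\sigma$ and $\eta^2=\varepsilon/(45\sqrt\kappa)$. Sub-networks of zero weight only relay messages, and they are omitted from the sums below.

### A. Choice of Evaluation Points

Sub-network $s$ first evaluates its cost at $w_s$. It then explores the range of the map

$$Z_s(x)=x-w_s+\frac{\nabla J_s(x)}{\sqrt\kappa}.$$

The Jacobian of $Z_s$ lies between $(1+1/\sqrt\kappa)I$ and $(1+\sqrt\kappa)I$. For any target $z$, the update

$$x\leftarrow x-\frac{Z_s(x)-z}{1+\sqrt\kappa}\tag{30}$$

therefore multiplies $\|Z_s(x)-z\|$ by at most $1-1/\sqrt\kappa$. Performing it $\lceil\sqrt\kappa\rceil$ times at least halves this distance.

Let $\mathcal Z_s$ be the set of images under $Z_s$ of the points evaluated so far. It contains $0$. To cover the ball $\|z\|\le\rho$, the sub-network repeats the following step while some point of the ball is farther than $\eta\rho$ from $\mathcal Z_s$. It picks a target $z$ in the ball at distance exactly $\eta\rho$ from $\mathcal Z_s$, which exists by continuity. It then performs $\lceil\sqrt\kappa\rceil$ updates (30), starting from the evaluated point whose image is nearest to $z$.

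After this step, $z$ is within $\eta\rho/2$ of $\mathcal Z_s$. The targets are therefore $\eta\rho/2$-separated, and comparing volumes shows that there are at most $(5/\eta)^M$ of them.

The sub-network runs this procedure for the radii

$$\rho=\frac{2^{-j}B}{\sqrt{q_s}},\qquad0\le j\le\left\lceil\tfrac12\log_2K\right\rceil.$$

Its total number of evaluations is at most

$$1+4\sqrt\kappa\,(5/\eta)^M\log_2(2K),$$

which does not exceed the right side of (19).

Now take any vectors $z_s$ with $\sum_sq_s\|z_s\|^2\le B^2$. Each satisfies $\|z_s\|\le B/\sqrt{q_s}$. The smallest of the above radii that is at least $\|z_s\|$ obeys $\rho^2\le4\|z_s\|^2+B^2/(Kq_s)$. Hence

$$\sum_sq_s\operatorname{dist}(z_s,\mathcal Z_s)^2\le5\eta^2B^2.\tag{31}$$

### B. Accuracy of the Estimate

All minimizers and evaluations are forwarded to agent $k$. It selects any instance $\{J_s'\}$ consistent with these data and outputs the solution $x'$ of that instance. Write $x=w^\circ$ for the true solution.

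Consider the Moreau envelope

$$E_s(z)=\min_w\left\{J_s(w)+\frac{\sqrt\kappa}2\|w-w_s-z\|^2\right\},$$

and define $E_s'$ from $J_s'$ in the same way. Both envelopes are convex with $\sqrt\kappa$-Lipschitz gradients [17]. If $y$ is an evaluated point, then at $z=Z_s(y)$ both minima are attained at $y$. The envelopes therefore have the same value and gradient at every point of $\mathcal Z_s$. Each exceeds a common tangent plane by an amount between $0$ and $\frac{\sqrt\kappa}2$ times the squared distance to the point of tangency. Thus

$$|E_s(z)-E_s'(z)|\le\frac{\sqrt\kappa}2\operatorname{dist}(z,\mathcal Z_s)^2.\tag{32}$$

Define

$$\ell_s=J_s(x)+\langle\nabla J_s(x),x'-x\rangle+\tfrac12\|x'-x\|^2,$$

$$g_s=\nabla J_s(x)+x'-x,\qquad z_s=x'-w_s+\frac{g_s}{\sqrt\kappa}.$$

Strong convexity implies $J_s(w)\ge\ell_s+\langle g_s,w-x'\rangle$ for all $w$. Using this bound in $E_s$, and the trial point $w=x'$ in $E_s'$, gives

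$$E_s(z_s)\ge\ell_s+\frac{\|g_s\|^2}{2\sqrt\kappa},\qquad E_s'(z_s)\le J_s'(x')+\frac{\|g_s\|^2}{2\sqrt\kappa}.$$

By (32),

$$J_s'(x')\ge\ell_s-\frac{\sqrt\kappa}2\operatorname{dist}(z_s,\mathcal Z_s)^2.\tag{33}$$

We next check that (31) applies to these vectors. Applying (8) to both instances gives

$$\|x'-x\|\le\sqrt\kappa\,\sigma,\qquad\sum_sq_s\|x'-w_s\|^2\le\Phi_0+\sigma^2\le\kappa\sigma^2.$$

Let $G^2=\sum_sq_s\|\nabla J_s(x)\|^2$. Co-coercivity of $\nabla J_s$, together with $\sum_sq_s\nabla J_s(x)=0$, yields

$$G^2\le\kappa\sum_sq_s\langle\nabla J_s(x),\bar w-w_s\rangle\le\kappa G\sigma.$$

Hence $G\le\kappa\sigma$, and the triangle inequality gives

$$\left(\sum_sq_s\|z_s\|^2\right)^{1/2}\le2\sqrt\kappa\,\sigma+\sigma\le B.$$

Summing (33) with weights $q_s$ and using (31), we arrive at

$$\sum_sq_sJ_s'(x')\ge\sum_sq_sJ_s(x)+\tfrac12\|x'-x\|^2-\tfrac52\sqrt\kappa\,\eta^2B^2.$$

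The same inequality holds with the two instances exchanged. Adding the two inequalities gives

$$\|x'-x\|^2\le5\sqrt\kappa\,\eta^2B^2=\varepsilon\kappa\sigma^2.\qquad∎$$
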